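# The Sequential Neuro-Fuzzy Quasi-Minimum: One-Rule Universality with Repeated Inputs and a Sharp Threshold for Quadratic Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Gottschling and Kreuter made the fuzzy minimum differentiable by smoothing it for two arguments and applying the result sequentially. We determine the limits of this construction for a class of smooth idempotent substitutes with vanishing bias that includes theirs. Let $b^*$ be the largest bias and let the sharpness parameter be $\alpha=\tau r$. Single rules that read each of $r$ inputs once shatter at most $2r$ points with margin $\gamma<1/2$ if $\tau\ge b^*/(2\gamma)$. For every smaller $\tau>0$ they shatter $\Theta(r^2)$ points and compute $2^{\Omega(r)}$ parity functions. If inputs may be repeated and the maximum of the bias is nondegenerate, one rule approximates any continuous $[0,1]$-valued function on a compact set as $\alpha\to\infty$. Under the same conditions, two weighted rules are universal at every fixed $\alpha$ above an explicit constant.

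**JEL:** C45; C61; C63

**Keywords:** Fuzzy Logic, Smooth Minimum, Universal Approximation, Shattering Dimension

## Introduction

A fuzzy rule based on the minimum is easy to interpret, because the inputs at which it fires above a given level form a box. Complex functions arise only when many rules are combined. The classical approximation theorems accordingly let the number of rules grow [12], as do recent constructions [11], and Sugeno controllers with a bounded number of rules are nowhere dense [9].

Gottschling and Kreuter [4] established two results for this type of rule:

1) networks of sufficiently many minimum rules are universal approximators;

2) the minimum of two numbers has a differentiable substitute, the *quasi-minimum*, which becomes exact as a parameter $\alpha$ tends to infinity and which extends to $r$ arguments by taking them one at a time.

The second result suggests that a quasi-minimum rule is a slightly blurred minimum rule. However, the substitute is not monotone, and its recursion can stretch and fold the running value. We show that a single rule can compute with these operations. This has consequences for both results.

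1) With the quasi-minimum and repeated inputs, the number of rules can be reduced to two at fixed $\alpha$ (Theorem 1). For $[0,1]$-valued targets and large $\alpha$ it can be reduced to one (Theorem 2). Both theorems need a nondegeneracy condition, which the substitute of [4] satisfies.

2) In the format of [4], where each input is read once, the number of points shattered with a fixed margin rises to order $r^2$ before it collapses to at most $2r$. We locate the collapse at $\alpha\sim b^*r/(2\gamma)$ (Theorem 3). No other substitute in the class defined below avoids this. Below the threshold, single rules also compute long parities (Theorem 4).

The closest earlier work concerns deep networks. Narrow networks are universal [5, 7], and we borrow from [7] the use of Taylor expansions to produce squares and products, as well as the nested evaluation of polynomials. Quadratic shattering bounds by storing and extracting bits go back to [8]; see also [2]. Those networks have several units per layer and freely chosen weights. Here there is one state variable, it carries no weights, and the only operation is a fixed approximation of AND.

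## Universal Approximation

### Definitions

*Transfer function:* a continuous even function $g:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$, with $g(0)=1$ and $g(\infty)=0$, and that has a continuous nonzero derivative on $\{0<g<1\}$. Gaussian and triangular functions qualify. One such $g$ is fixed throughout. An *antecedent* is a function $g(a_0+a_1x_k)$ of one coordinate of $x\in\mathbb R^r$, where $a_1=0$ is allowed.

*Substitute:* an even function $\psi\in C^2(\mathbb R)$ with $\psi(0)=0$ and with $\psi'$ bounded and nonnegative on $[0,\infty)$, whose *bias*

$$b(t)=\tfrac12\big(|t|-\psi(t)\big)$$

is nonnegative and tends to $0$ at infinity. Since $b'(0+)=1/2$, the maximum $b^*$ of $b$ is positive. We write $t^*$ for the largest maximizer, so that $b^*\le t^*/2$. The substitute is *regular* if $\kappa=-b''(t^*)/2$ is positive.

*Quasi-minimum rule:* for $\alpha>0$ and antecedents $y_1,\dots,y_n$, the function $f=s_n/\alpha$, where

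$$s_1=\alpha y_1,\qquad s_i=M(s_{i-1},\alpha y_i), \tag{1}$$

$$M(s,y)=\tfrac12\big(s+y-\psi(s-y)\big)=\min\{s,y\}+b(s-y). \tag{2}$$

This is the recursion (23)–(24) of [4], multiplied by $\alpha$, with $\psi(\alpha z)/\alpha$ in place of $|z|$. We call $n$ the *length*, $s_i$ the *state* and $\alpha y_i$ the *control*. Every constant in $(0,\alpha)$ is a possible control. The rule is *read-once* if $n=r$ and $y_i$ depends only on $x_i$. A *network* is a linear combination of rules.

The function $M$ commutes with translations and lies between its arguments. In particular it is idempotent: $M(s,s)=s$. If $\mu=\min_i y_i$ is the corresponding true minimum rule, induction gives

$$\mu\le f\le\mu+(n-1)b^*/\alpha. \tag{3}$$

The substitute of [4] is

$$\psi(t)=\ln\big(\cosh t\,(1+\tanh^2t)\big)=\ln\frac{\cosh 2t}{\cosh t}. \tag{4}$$

In the variables $w=e^{-2s}$ and $v=e^{-2y}$ it yields

$$e^{-2M(s,y)}=\frac{w^2+v^2}{w+v}. \tag{5}$$

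It follows that (4) is regular, with $b(t)\le e^{-2|t|}/2$ and

$$t^*=\tfrac12\ln(1+\sqrt2)\approx0.441,\qquad b^*=\tfrac12\ln\frac{1+\sqrt2}{2}\approx0.094.$$

Other regular substitutes are $t\tanh t$, which gives the Boltzmann soft minimum, and $t\operatorname{erf}t$.

### Theorem 1

Let $\psi$ be regular and $\alpha>t^*$. There is a constant $C$, depending only on $\psi$ and $\alpha$, with the following property. On any compact $K\subset\mathbb R^r$, every polynomial of total degree at most $D$ is a uniform limit of networks with two rules and at most $C(D+1)^r$ antecedents. Hence two-rule networks with repeated inputs are dense in $C(K)$.

### Proof

We keep the estimates uniform in $\alpha$ for later use. Fix $\rho>0$ and a compact interval $W\subset(0,1)$. Call $(\alpha,s)$ *admissible* if $[s-\rho,s+t^*+\rho]\subset\alpha W$. Every $\alpha>t^*$ belongs to an admissible pair for suitable $\rho$ and $W$.

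Let $\mathcal C_n$ consist of those $u\in C(K)$ for which rules of length at most $n$ achieve

$$\alpha f=s+\varepsilon u+o(\varepsilon)\qquad(\varepsilon\downarrow0), \tag{6}$$

uniformly on $K$ and over admissible pairs. The rule may depend on $\varepsilon$, $\alpha$ and $s$. The set $\mathcal C_n$ contains $0$ and is closed under uniform limits and under multiplication by positive numbers. Below, $\ell$ denotes an affine function of one input.

(I) *Controls.* For each level $y\in\alpha W$ there is a control $y+\varepsilon\ell+o(\varepsilon)$. Choose $a>0$ with $g(a)=y/\alpha$ and take

$$\alpha\, g\Big(a+\frac{\varepsilon\ell}{\alpha g'(a)}\Big).$$

The remainder is uniform by the mean value theorem, because $\alpha>t^*$ and $a$ ranges over a compact subset of $\{0<g<1\}$.

(II) *Change of level.* The displacement $M(z,z+h)-z=(h-\psi(h))/2$ has derivative $1/2$ at $h=0$. Thus there is an integer $k_0$, depending only on $\psi$ and $\rho$, such that every displacement of size at most $t^*/k_0$ is produced by some $|h|\le\rho$ with $\partial_1M(z,z+h)>0$. For any $z,z'\in[s,s+t^*]$, a list of $k_0$ constant controls therefore turns the state $z+\varepsilon u+o(\varepsilon)$ into $z'+\lambda\varepsilon u+o(\varepsilon)$. Here $\lambda>0$ depends only on $z'-z$.

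(III) *Arithmetic.* Taylor expansion of (2) gives

$$\begin{aligned}
M(s+\varepsilon u,\;s+\varepsilon\ell)&=s+\tfrac12\varepsilon(u+\ell)+o(\varepsilon),\\
M\big(s+\varepsilon u,\;s+t^*+\sqrt{\varepsilon/\kappa}\,\ell\big)&=s+b^*+\varepsilon(u-\ell^2)+o(\varepsilon),\\
M(s+t^*+\varepsilon u,\;s)&=s+b^*-\kappa\varepsilon^2u^2+o(\varepsilon^2).
\end{aligned} \tag{7}$$

These expansions persist when $u$ and $\ell$ on the left are perturbed by $o(1)$. By (I) and (II), $u\in\mathcal C_n$ implies that $u+\ell$, $u-\ell^2$ and $-u^2$ lie in $\mathcal C_{n+2k_0+1}$. Moreover,

$$-u=\lim_{\delta\downarrow0}\frac{1-(1+\delta u)^2}{2\delta},\qquad \ell u=\lim_{\delta\downarrow0}\frac{(\ell+\delta u)^2-\ell^2}{2\delta}.$$

Consequently there is a constant $C_1$, depending only on $k_0$, such that for every real $c$

$$u\in\mathcal C_n\ \Longrightarrow\ \ell u+c\in\mathcal C_{n+C_1}. \tag{8}$$

(IV) *Polynomials.* Put $B=D+1$, and for $0\le i<B^r$ define

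$$\nu(i)=\big(i,\lfloor i/B\rfloor,\dots,\lfloor i/B^{r-1}\rfloor\big),\qquad P_i(x)=\prod_{k=1}^r(1+x_k)^{\nu_k(i)}.$$

Each $P_i$ divides the next, and the last has degree less than $2B^r$. By Horner's scheme, any combination $\sum_ic_iP_i(\delta x)$ is obtained from $0$ by at most $2B^r$ operations (8).

The coefficient of $x^\zeta$ in $P_i$ is $\prod_k\binom{\nu_k(i)}{\zeta_k}$. As functions of $\nu$, these products with $|\zeta|\le D$ form a basis of the polynomials of total degree at most $D$. No nonzero polynomial of that degree vanishes at all $\nu(i)$, because the invertible linear map

$$\nu\mapsto(\nu_1-B\nu_2,\dots,\nu_{r-1}-B\nu_r,\nu_r)$$

takes these points onto the grid $\{0,\dots,D\}^r$. The coefficient matrix, with rows $i$ and columns $\zeta$, thus has full column rank.

For each $|\zeta|\le D$, some combination $P$ of the $P_i$ therefore equals $x^\zeta$ plus terms of degree above $D$. Then $\delta^{-|\zeta|}P(\delta x)\to x^\zeta$ on $K$. Using the same $\delta$ for all monomials, we conclude that every polynomial $p$ of degree at most $D$ lies in $\mathcal C_{1+2C_1B^r}$.

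By (6), $(\alpha f-s)/\varepsilon\to p$. The left side is a network consisting of $f$ and one constant rule. Density follows from the Weierstrass theorem. ∎

For (4), Theorem 1 covers the value $\alpha=1$ used in the timing experiments of [4]. The two output weights grow without bound. One weighted rule cannot suffice, since it does not change sign.

The order $D^r$ is optimal for fixed $r$, $K=[0,1]^r$, Gaussian $g$ and the substitute (4), however many rules are used. Networks with $n$ antecedents in total form finitely many families with at most $3n$ parameters. These are definable in the real exponential field, which is o-minimal [13]. In an o-minimal structure, neither definable maps nor closure increase dimension [3, Ch. 4]. Evaluation on a grid with $D+1$ points per axis then gives $3n\ge\binom{D+r}{r}$.

Repeating inputs does not give the true minimum this power. On $[0,1]^2$, a minimum rule of any length has the form $\min\{u(x_1),v(x_2)\}$. Given $q$ such rules, color each point of a regular grid by the argument that attains the minimum in each rule. If the grid is fine enough in terms of $q$, some rectangle has four corners of one color. The network is additive on these corners, so it misses $x_1x_2$ by at least a quarter of the rectangle's area.

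### Properties of the Quasi-Minimum Recursion

The computation above takes place in a very small interval. We next show that the recursion can magnify it without output weights.

We describe a state $s$ by its *lag* $d=R-s$ behind a *reference level* $R$. A *lift* applies the constant control $R+t^*$ and replaces $R$ by $R+b^*$. If $d\ge-t^*$, the state rises by $b(t^*+d)$ and the new lag is

$$E(d)=d+b^*-b(t^*+d). \tag{9}$$

For $d\ge0$, let $U_n(d)=\sum_{k<n}b\big(t^*+E^k(d)\big)$ be the total rise in $n$ lifts.

**Lemma 1**

1. $E$ is an increasing homeomorphism of $[0,\infty)$. For $d>0$, $E^k(d)\to\infty$ and $E^{-k}(d)\to0$.
2. A lift keeps a nonpositive lag nonpositive.
3. For each $\delta>0$, $U_n(d)=o(n)$ uniformly in $d\ge\delta$.
4. If $\psi$ is regular, then $U_n(d)=b^*\min\{n,1/(\kappa d)\}+o(n)$ uniformly in $d>0$.

**Proof**

1. We have $E(0)=0$, and $E'\ge1/2$ on $(-t^*,\infty)$ because $b'\le1/2$ on $(0,\infty)$. Since $t^*$ is the last maximizer and $b\to0$, the number $e_\delta=\inf_{d\ge\delta}(E(d)-d)$ is positive for every $\delta>0$. Both limits follow.

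2. For $-t^*\le d\le0$, use monotonicity. For $d<-t^*$, the new state is at least $R+t^*>R+b^*$.

3. We have $E^k(d)\ge ke_\delta$, so the terms of $U_n(d)$ tend to zero uniformly.

4. This is the usual escape-time estimate at a parabolic fixed point. From $E(d)=d+\kappa d^2+o(d^2)$ we get $1/d-1/E(d)\to\kappa$ as $d\downarrow0$. Given $\theta\in(0,1)$, choose $\delta$ such that on $(0,\delta]$
$$|1/d-1/E(d)-\kappa|\le\theta\kappa,\qquad b(t^*+d)\ge(1-\theta)b^*.$$
Let $j\ge0$ be the first index with $E^j(d)>\delta$. Telescoping gives
$$(1-\theta)j\le\frac1{\kappa d}\le(1+\theta)j+\frac1{\kappa\delta}.$$
Hence $\min\{n,j\}$ and $\min\{n,1/(\kappa d)\}$ differ by at most $\theta n+1/(\kappa\delta)$. The first $\min\{n,j\}$ terms of $U_n(d)$ are within $\theta b^*$ of $b^*$. The others sum to $o(n)$ by property 3. Since $\theta$ is arbitrary, the claim follows. ∎

### Theorem 2

Let $\psi$ be regular, let $K\subset\mathbb R^r$ be compact, and let $F:K\to[0,1]$ be continuous. Put $\omega=\max F-\min F$ and let $0<\eta<1$. There is an $n_0$ such that, for all sufficiently large $\alpha$, one rule $f$ with repeated inputs and length at most

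$$\omega\alpha/b^*+n_0$$

satisfies $\sup_K|f-F|<\eta$.

Conversely, if a minimum point of $F$ lies on a segment joining two maximum points, every rule with this accuracy has length at least $(\omega-2\eta)\alpha/b^*$.

### Proof

The function $F_1=(1-\eta)F+\eta/2$ is within $\eta/2$ of $F$. Its extreme values $m\le m'$ lie in $(0,1)$, and $m'-m\le\omega$. By approximating $1/(F_1-m+\eta/8)$, choose a polynomial $p$ that is positive on $K$ and satisfies $|1/p-(F_1-m)|<\eta/4$ there.

Take $\rho=1$ and let $W$ be a neighborhood of $m$. Then $(\alpha,\alpha m)$ is admissible for large $\alpha$. The proof of Theorem 1 shows that $-b^*p/\kappa\in\mathcal C_{n_0}$ for some $n_0$. Taking $\varepsilon=1/\alpha$ in (6) gives a state whose lag behind $R=\alpha m$ is

$$d(x)=\frac{b^*p(x)/\kappa+o(1)}{\alpha}.$$

Append $\lfloor(m'-m)\alpha/b^*\rfloor$ lifts. Their controls lie in $(0,\alpha)$ for large $\alpha$. By Lemma 1.4,

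$$f=m+\min\{m'-m,\,1/p\}+o(1)$$

uniformly on $K$. This is within $\eta/4+o(1)$ of $F_1$.

For the converse, (3) gives $\mu\ge\max F-\eta-nb^*/\alpha$ at both maximum points. The superlevel sets of $\mu$ are boxes, so the same bound holds at the minimum point. There $\mu\le f\le\min F+\eta$. ∎

The converse applies to the test function (12) of [4], rescaled to $[0,1]$ on a centered square, since that function is even and is smallest at the origin.

## A Lower Bound for Differentiable Substitutes

From now on all rules are read-once, as in [4]. A finite set $X\subset\mathbb R^r$ is *shattered with margin* $\gamma$ if there is a level $\theta$ such that, for every $A\subset X$, some rule satisfies $f\ge\theta+\gamma$ on $A$ and $f\le\theta-\gamma$ on $X\setminus A$. Let $V_\gamma(r,\alpha)$ be the largest size of such a set. This is the $V_\gamma$-dimension of [1]. It counts the observations on which a single rule can fit arbitrary labels.

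### Theorem 3

Let $\psi$ be any substitute, $0<\gamma<1/2$ and $r\ge2$.

1. If $2\gamma\alpha>(r-1)b^*$, then $V_\gamma(r,\alpha)\le2r$.
2. For $0<\tau<b^*/(2\gamma)$ there are $c,\alpha_0>0$, depending only on $\psi,\gamma,\tau$, such that
$$V_\gamma(r,\alpha)\ge c\,r\alpha$$
whenever $\alpha_0\le\alpha\le\tau r$ and $b\le\alpha/r$ on $[c\alpha,\infty)$.
3. For all $\alpha$, $V_\gamma(r,\alpha)\le Cr^2$. For the substitute (4), also $V_\gamma(r,\alpha)\le Cr(\alpha+\ln r)$. Here $C$ depends only on $\psi$ and $\gamma$.
4. If $\psi$ is regular and $\alpha>t^*$ is fixed, then $\Omega(r^2)$ points are shattered with some positive margin, which may depend on $r$.

### Proof

**1.** By (3), the box $\{\mu>\theta-\gamma\}$ contains $A$ and misses $X\setminus A$. So boxes shatter $X$. Select a point with the least and a point with the greatest value of each coordinate. A box containing these at most $2r$ points contains $X$, hence $|X|\le2r$.

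**2.** A *block* is a finite list of controls, specified relative to the reference level, together with a change of that level. Since $M$ commutes with translations, a block acts on lags by a continuous map that does not depend on $R$. Besides lifts we use two blocks.

- A *shift* changes $R$ without applying a control. It adds a constant to the lag.
- A *fold at* $T$ applies the control $R-T$ and makes this the new reference. It sends a lag $d\le T$ to $-b(T-d)$.

Let $\sigma>0$ be small, and put $N=\lfloor\sigma r\rfloor$ and $L=\lfloor\sigma\alpha\rfloor$. Assume that $b\le\alpha/r$ on $[\sigma\alpha,\infty)$. We choose $\sigma$ first and then $\alpha_0$. Constants implied by $O(\sigma\alpha)$ depend only on $\psi$. We construct $NL$ points $(i,j)$, with $1\le i\le N$ and $0\le j<L$, on which arbitrary labels $\xi_{ij}\in\{0,1\}$ can be realized.

(I) *Encoding.* Choose $0<t_1<t_2<t^*<t_3<T$ with

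$$b(t_1)=b(T)=b^*/3,\qquad b(t_2)=b(t_3)=2b^*/3.$$

The intervals $J_1=[0,T-t_3]$ and $J_0=[T-t_2,T-t_1]$ lie in $[0,T]$, at distance $t_3-t_2$ from each other.

Let $H$ be the block consisting of a fold at $T$, a shift by $2b^*/3$, and $k$ lifts, where $E^k(b^*/3)\ge T$. Its length $n_H$ depends only on $\psi$. For each of $J_0$ and $J_1$, it sends one endpoint to $0$ and the other to at least $T$. Hence

$$H(J_0)\supset[0,T],\qquad H(J_1)\supset[0,T].$$

This is a horseshoe. Taking successive preimages, we find *codes* $z_i\in[0,T]$ with

$$H^j(z_i)\in J_{\xi_{ij}}\qquad(0\le j<L). \tag{10}$$

(II) *Read-out.* Choose $h$ with $2\gamma<h<\min\{1,b^*/\tau\}$, and put

$$s_0=(1-h)\alpha/2,\qquad n_1=\lceil h\alpha/b^*\rceil.$$

Suppose that the reference is $s_0+O(\sigma\alpha)$ and that $n_1+O(\sigma\alpha)$ lifts are applied. By Lemma 1.2, a state with nonpositive lag ends at or above $s_0+h\alpha-O(\sigma\alpha)$. By Lemma 1.3, a state whose lag is at least a fixed $\delta>0$ ends at or below $s_0+O(\sigma\alpha)+o(\alpha)$. For small $\sigma$ and large $\alpha$, the two cases give

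$$f\ge\tfrac12+\gamma\qquad\text{and}\qquad f\le\tfrac12-\gamma, \tag{11}$$

respectively, and all these controls lie in $(0,\alpha)$.

(III) *Loading a code.* Start with state and reference $s_0$. Let $t$ be the largest point with $b(t)=\min\{b^*,2\alpha/r\}$. Then $t\le\max\{t^*,\sigma\alpha\}$, and $b\le b(t)$ on $[t,\infty)$. The control $R+t$, with new reference $R+b(t)$, acts on nonnegative lags by

$$E_t(d)=d+b(t)-b(t+d).$$

This map is continuous, fixes $0$ and satisfies $E_t(d)\ge d$. So there is an $e_i\in[0,T]$ with $E_t^{N-i}(e_i)=z_i$.

We use $N$ loading antecedents with inputs in $\{0,1\}$, each raising the reference by $b(t)$. The $i$-th has control $R+t$ at input $0$. At input $1$ it has a control $y$ with

$$M(R,y)=R+b(t)-e_i.$$

Such a $y$ exists in $[R-T-b^*,R+t]$, because $M(R,y)$ is at most $R-T$ at the left endpoint and equals $R+b(t)$ at the right. The two parameters of an antecedent allow any two controls in $(0,\alpha)$ at inputs $0$ and $1$.

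If only the $i$-th loading input equals $1$, the lag after loading is exactly $z_i$. The reference has risen by $Nb(t)\le2\sigma\alpha$.

(IV) *The points.* The last $n_HL+n_1$ antecedents are $g(x_k)$, so a point can prescribe their controls through its coordinates. The point $(i,j)$ has a $1$ in the $i$-th loading input and $0$ in the others. Its last coordinates prescribe $j$ copies of $H$, a shift by $-(T-t_3)$, and lifts in all remaining positions. These coordinates do not depend on the labels, because the reference levels do not.

Before the final lifts, all controls and references equal $s_0+O(\sigma\alpha)$ and so lie in $(0,\alpha)$. By (10), the lag at that stage is nonpositive if $\xi_{ij}=1$, and at least $t_3-t_2$ if $\xi_{ij}=0$. Thus (11) realizes the labels.

The number of antecedents is

$$1+N+n_HL+n_1\le\big(h\tau/b^*+\sigma+n_H\sigma\tau\big)r+2.$$

This is at most $r$ for small $\sigma$ and large $\alpha_0$, since $h\tau<b^*$ and $r\ge\alpha_0/\tau$. We reach length exactly $r$ by repeating the constant control $s_0$ at the start. Finally, $NL\ge\sigma^2r\alpha/4$, so $c=\sigma^2/4$ works.

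**3.** Suppose that changing every antecedent value by at most $\delta$ changes $f$ by at most $\Lambda\delta$. Since $|\partial_1M|+|\partial_2M|=\max\{1,|\psi'|\}$ and $\psi'(t^*)=1$, we may take $\Lambda=(\sup|\psi'|)^r$.

For (4), both partial derivatives of the right side of (5) lie in $[-1,1]$. Each $e^{-2\alpha y_k}$ changes by at most $2\alpha\delta$, so $e^{-2\alpha f}$ changes by at most $2\alpha r\delta$. As $f\le1$, we may take $\Lambda=re^{2\alpha}$.

The rest is a standard counting argument. Let $X$ be shattered, $|X|=V$, and put $\delta=\gamma/\Lambda$. The superlevel sets of $g$ are intervals. Hence the vector $(\lfloor y_k(x)/\delta\rfloor)_{x\in X}$ is determined by the position of $(a_0,a_1)$ relative to at most $2V/\delta$ lines. An arrangement of $m$ lines has at most $2m^2+1$ faces of all dimensions, so this vector takes at most $(4V/\delta)^2$ values.

Two rules with the same $r$ vectors differ by at most $\gamma$ on $X$ and cannot realize different subsets. Therefore

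$$2^V\le(4V\Lambda/\gamma)^{2r},$$

which implies $V=O(r\ln(r\Lambda/\gamma))$. The two choices of $\Lambda$ give the two bounds.

**4.** Fix an admissible pair $(\alpha,s)$ and put $N=\lfloor r/2\rfloor$. By (7) and the change of level, a list of constant controls of some fixed length $n_2$ turns $s+\varepsilon u+o(\varepsilon)$ into $s+\varepsilon'(2-u^2)+o(\varepsilon')$, where $\varepsilon'$ is a positive multiple of $\varepsilon^2$. The list depends on $\varepsilon$ but not on $u$. Put $L=\lfloor(r-N-1)/n_2\rfloor$.

Starting from $1$ and applying the inverse branches $u\mapsto\pm\sqrt{2-u}$, we obtain numbers $z_i$ whose iterates under $u\mapsto2-u^2$, of orders $0,\dots,L-1$, are nonzero and have any prescribed signs.

Start in state $s$. Give the $i$-th loading antecedent the control $s$ at input $0$ and $s+2^{N-i+1}\varepsilon z_i$ at input $1$. If only this loading input is $1$, the state after loading is $s+\varepsilon z_i+o(\varepsilon)$. Let the point $(i,j)$ prescribe $j$ successive lists, followed by the control $s$ in all remaining positions. For small $\varepsilon$, the sign of $\alpha f-s$ is that of the $j$-th iterate of $z_i$. There are finitely many labelings, so one $\varepsilon$ serves for all of them. ∎

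The condition on $b$ in part 2 holds for every substitute when $\alpha=\tau r$ and $r$ is large. For (4) it holds once $\alpha\ge C\ln r$ with $C$ large enough. Table 1 collects the consequences.

| Conjunction | Range of $\alpha$ | $V_\gamma$ |
|---|---|---|
| Substitute (4) | $C\ln r\le\alpha\le\tau r$ | $\Theta(r\alpha)$ |
| Any substitute | $\alpha=\tau r$ | $\Theta(r^2)$ |
| Any substitute | $\alpha\ge b^*r/(2\gamma)$ | at most $2r$ |
| True minimum | – | at most $2r$ |

Table 1: Capacity of one read-once rule, for fixed $\gamma$ and fixed $0<\tau<b^*/(2\gamma)$.

Over the range in the first row, bringing the binary operation closer to the minimum increases the order of the capacity. Changing the substitute does little to lower the curvature required at the threshold. If $\psi''\le B$, then $b(t)\ge(t-Bt^2/2)/2$ for $t\ge0$, so $b^*\ge1/(4B)$. At the threshold, the second derivative of $\psi(\alpha z)/\alpha$ therefore has supremum at least $r/(8\gamma)$, whichever substitute is used.

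## Optimization Implications

The quasi-minimum was introduced to make gradients available. Below the threshold, a single rule can generate data about which gradients reveal almost nothing.

### Theorem 4

Let $\psi$ be any substitute, $0<\gamma<1/2$ and $0<\tau<b^*/(2\gamma)$. There are $c,\alpha_0>0$ such that the following holds for $\alpha_0\le\alpha\le\tau r$. There are a set $S_0$ of at least $c\alpha$ inputs and numbers $\theta_0\le\frac12-\gamma$ and $\theta_1\ge\frac12+\gamma$ such that, for every $S\subset S_0$, some read-once rule $f_S$ satisfies on $\{0,1\}^r$

$$f_S(x)=\begin{cases}\theta_0&\text{if }\sum_{k\in S}x_k\text{ is even},\\ \theta_1&\text{if }\sum_{k\in S}x_k\text{ is odd}.\end{cases}$$

### Proof

Let $(a,a')$ be the component of $\{t>0:b(t)>b^*/2\}$ that contains $t^*$. By Lemma 1.1, choose $j$ so large that $d=E^{-j}(a'-a)$ satisfies $0<b(d)<d$. For states and controls alike, encode the bit $1$ by $R$ and the bit $0$ by $R-d$. We construct a block that computes their exclusive or.

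(I) Applying the control gives lag $0$ or $d$ if the bits agree, and $d-b(d)$ if they differ. After $j$ lifts these lags are $0$, $a'-a$ and some $e$ strictly between them.

(II) A fold at $a'$ sends both outer lags to $-b^*/2$, and sends $e$ to a smaller number. After a shift, differing bits have lag $0$ and agreeing bits have a common positive lag. Lift until the latter is some $e'>d$.

(III) The continuous function $y\mapsto M(R,y)-M(R-e',y)$ has limits $0$ and $e'$ at $-\infty$ and $+\infty$. Apply a control $y$ at which it equals $d$, and take $M(R,y)$ as the new reference. The state now encodes the exclusive or exactly.

The length of this block, its relative controls and its change of reference depend only on $\psi$. Take $s_0$ and $n_1$ from the read-out in Theorem 3. Start in state $s_0$ with reference $s_0+d$, and concatenate $L=\lfloor\sigma\alpha\rfloor$ blocks.

Let $S_0$ consist of the inputs read by the first antecedent of each block. That antecedent encodes $x_k$ if $k\in S$ and the constant bit $0$ otherwise. All other antecedents are constant. The final lag is $0$ for odd parity and $d$ for even parity. Then $n_1$ lifts give (11), with two values that do not depend on $S$. For small $\sigma$ and large $\alpha_0$, the controls lie in $(0,\alpha)$ and the length is at most $r$. We pad at the start as before. ∎

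Now let $x$ be uniform on $\{0,1\}^r$, and fit any model $\varphi_\vartheta$, differentiable in its parameter vector $\vartheta$, to $f_S$. The gradient of the mean squared error depends on $S$ only through

$$G_S=(\theta_1-\theta_0)\,\mathbb E\Big[(-1)^{\sum_{k\in S}x_k}\,\nabla_\vartheta\varphi_\vartheta(x)\Big].$$

The parities are orthonormal, so Bessel's inequality gives, at every $\vartheta$,

$$2^{-|S_0|}\sum_{S\subset S_0}\|G_S\|^2\le2^{-c\alpha}\,\mathbb E\|\nabla_\vartheta\varphi_\vartheta\|^2. \tag{12}$$

This is the familiar obstruction to learning parities from averages and gradients [6, 10]. Theorem 4 shows that one quasi-minimum rule already produces it. For $\alpha=\tau r$, the factor in (12) is exponentially small in the number of inputs.

## Conclusions

The sequential quasi-minimum is far more expressive than the conjunction it replaces. With repeated inputs and a regular substitute, the number of rules needed for universal approximation falls to the least possible. With each input read once, every substitute in our class gives a single rule quadratic capacity at $\alpha=\tau r$ precisely when $0<\tau<b^*/(2\gamma)$. The elementary estimate (3) thus marks the exact asymptotic threshold at which the capacity bound of the true minimum returns.

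The lower bounds concern many inputs and the sequential order of evaluation, and they do not conflict with the two-input experiments of [4]. Their hypotheses also indicate how to avoid the effect. A balanced bracketing replaces $n-1$ in (3) by $\lceil\log_2n\rceil$. The log-sum-exp minimum is monotone but gives up idempotence, and the choice $\psi=\ln\cosh$ gives a monotone operation whose bias does not vanish.
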